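# Small-world of communities with loops: exact critical surfaces and susceptibilities over a ferromagnetic pure model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a zero-field Ising ferromagnet on an arbitrary network divided into $n$ communities, with uniformly bounded susceptibility and coupling per site. Add Poissonian short-cuts with bounded random couplings of either sign. We ask when the resulting model is a paramagnet, and how the communities are correlated when it is. We locate the boundary of the paramagnetic region exactly, and compute the magnetic and spin-glass susceptibility matrices inside it. For $n>1$ this requires that either no pure bond joins different communities, or the short-cuts have non-negative bias. The network may contain loops of any length.

The ferromagnetic surface is the one predicted by Ostilli and Mendes. The spin-glass surface is governed by the sum of the *squared* correlations of the pure model, and in general differs from their prediction when there are loops. On the square lattice, any positive density of symmetric short-cuts produces Edwards–Anderson order strictly above the Onsager temperature. Under the same bounds we also obtain the sharp threshold for detecting hidden labels drawn from the ferromagnet.

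## 1. Introduction

A small-world network superimposes a sparse random graph on a structured one, which is typically full of short loops [1]. Spin models on such networks are expected to have mean-field transitions. Yet they contain a finite-dimensional model as a subsystem, so the methods that solve models on trees do not apply to them directly.

Ostilli and Mendes [2,3] proposed that the paramagnetic (P) region can nevertheless be found exactly, for any underlying graph and any number of communities. In their theory there are two critical surfaces, ferromagnetic (F) and spin-glass (SG). Each is the zero set of an $n\times n$ determinant built from a susceptibility of the model without short-cuts. Their derivation is heuristic. Related non-rigorous results concern ferromagnetic short-cuts [4], the ring [5] and networks made of finite motifs [6].

Rigorous results for frustrated couplings cover less ground. With no underlying graph, Guerra and Toninelli [7] determined the P region of the symmetric Viana–Bray model and its overlap fluctuations. Coja-Oghlan *et al.* [8] treated a large class of random factor graphs. These models are locally tree-like. For a lattice perturbed by a fully connected spin glass, the analysis of [9] holds at high temperature and does not reach the critical line.

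Here we determine the P region when the underlying model is any ferromagnet with bounded susceptibility and coupling per site, under a sign condition that is void for $n=1$. Linear stability suggests the answer. The difficulty is to exclude an earlier, discontinuous transition. The second moment method cannot do this, and the random model is frustrated, so ferromagnetic correlation inequalities do not apply to it.

We therefore pass to a communication problem, in which the short-cuts are noisy observations of a hidden configuration. Locally they act on the ferromagnet as external fields. By an inequality of Ding, Song and Sun [10], no field can improve the transmission between two spins. This turns the linear criterion into a global one.

Sections 2 and 3 give the model and the results. Sections 4–7 contain the proofs.

## 2. The model

The sites $1,\dots,N$ are divided into communities $\mathcal L^{(1)},\dots,\mathcal L^{(n)}$, with $n$ fixed and $|\mathcal L^{(l)}|/N\to\alpha^{(l)}>0$. Site $i$ belongs to community $l(i)$. The *pure model* is
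$$\mu(\sigma)=Z_0^{-1}\exp\Big(\beta\sum_{i<j}J_{0;ij}\sigma_i\sigma_j\Big),\qquad J_{0;ij}\ge0,\qquad G_{ij}=\mu(\sigma_i\sigma_j).$$

A site of community $l$ has on average $c^{(l,k)}$ short-cuts to community $k$, where $\alpha^{(l)}c^{(l,k)}=\alpha^{(k)}c^{(k,l)}$. Their couplings $J$ have a fixed law of bounded support, depending on the unordered pair $\{l,k\}$. Put $\theta=\tanh\beta J$, and let $\nu_{lk}=\nu_{kl}$ be $c^{(l,k)}/\alpha^{(k)}$ times the law of $\theta$.

Precisely, the set $\omega$ of short-cuts $(i,j,\theta)$ is a Poisson process. Its intensity $\pi$ equals $\nu_{l(i)l(j)}(d\theta)/2N$ on each ordered pair $(i,j)$. We call its law $Q$.

The *random model* has Gibbs average
$$\langle f\rangle=\frac{\mu(fW)}{\tilde Z},\qquad W_\sigma=\prod_{(i,j,\theta)\in\omega}(1+\theta\sigma_i\sigma_j),\qquad \tilde Z=\mu(W).$$
Its partition function is $Z=Z_0\tilde Z\prod_\omega\cosh\beta J$. The magnetizations of the communities form the vector $m$, with $m(l)=N^{-1}\sum_{i\in\mathcal L^{(l)}}\sigma_i$.

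For $r\ge1$ define the symmetric $n\times n$ matrices
$$\chi_r(l,k)=\frac1N\sum_{i\in\mathcal L^{(l)},\,j\in\mathcal L^{(k)}}G_{ij}^r,\qquad T_r(l,k)=\int\theta^r\,d\nu_{lk}.$$
We write $A=T_1$ and $S=T_2$. The susceptibilities $\chi^{\rm F}$ and $\chi^{\rm SG}$ of the random model are defined like $\chi_1$ and $\chi_2$, with $\langle\sigma_i\sigma_j\rangle$ in place of $G_{ij}$.

We use two hypotheses.

**(H1)** There is $K$ such that $\beta\sum_jJ_{0;ij}\le K$ and $\sum_jG_{ij}\le K$ for all $N$ and $i$. Moreover $\chi_1\to\chi_0$ and $\chi_2\to B$.

**(H2)** Either $J_{0;ij}=0$ whenever $l(i)\ne l(j)$, or all entries of $A$ are non-negative.

Hypothesis (H1) places the pure model in its own P phase and imposes no geometry. Its bounds hold on tori of any dimension at every temperature above the critical one [11], and they allow long-range couplings. Hypothesis (H2) is automatic for $n=1$ and for symmetric coupling laws. Its first alternative is the setting of the self-consistent equations displayed in [2].

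## 3. Critical surfaces of the meta-network

The matrices $\chi_0$ and $B$ are positive semidefinite, so $\chi_0A$ and $BS$ have real spectrum. Let
$$\lambda_{\rm F}=\lambda_{\max}(\chi_0A),\qquad \lambda_{\rm SG}=\lambda_{\max}(BS).$$

**Theorem 1.** *Assume (H1).*

*(a) If (H2) holds, $\lambda_{\rm F}<1$ and $\lambda_{\rm SG}<1$, then $\log\tilde Z$ is bounded in probability, and in probability*
$$\chi^{\rm F}\to(1-\chi_0A)^{-1}\chi_0,\qquad \chi^{\rm SG}\to(1-BS)^{-1}B. \tag{1}$$

*(b) If $\lambda_{\rm SG}>1$, there is Edwards–Anderson long-range order:*
$$\liminf_{N\to\infty}\ N^{-2}\sum_{i,j}E_Q\langle\sigma_i\sigma_j\rangle^2>0 .$$
*If in addition (H2) holds and $\lambda_{\rm F}<1$, then $\limsup N^{-1}E_Q\log\tilde Z<0$.*

*(c) If (H2) holds and $\lambda_{\rm F}>1>\lambda_{\rm SG}$, then $\liminf N^{-1}E_Q\log\tilde Z>0$. Moreover $\langle\mathbf 1\{|m|>\eta\}\rangle\to1$ in probability for some $\eta>0$.*

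Under (H1) and (H2), the boundary of the P region is therefore $\max(\lambda_{\rm F},\lambda_{\rm SG})=1$. Up to normalization by the $\alpha^{(l)}$, the F formulas are those of [2].

For the SG formulas, [2] uses in place of $G_{ij}^2$ the correlation $\tilde G_{ij}$ of an auxiliary ferromagnet, whose couplings are given by $\tanh\beta\tilde J_0=\tanh^2\beta J_0$. The two agree on trees. Loops separate them.

**Proposition 2.** *For every ferromagnet, $G_{ij}^2\ge\tilde G_{ij}$. If $\{i,j\}$ is a bond with $u=\tanh\beta J_{0;ij}$, and $x$ is the correlation of $\sigma_i$ and $\sigma_j$ when this bond is deleted, then*
$$G_{ij}^2-\tilde G_{ij}\ge\tfrac14\,ux\,(1-u^2)(1-x^2).$$

*Proof.* Let $\tau=\sigma\sigma'$ be the product of two independent samples. For a bond $e$, write $\sigma_e$ for the product of its two spins. The law of $\tau$ is proportional to
$$\sum_\sigma\prod_e(1+u_e\sigma_e)(1+u_e\sigma_e\tau_e)=\prod_e(1+u_e^2\tau_e)\ \sum_\sigma\prod_e\Big(1+\frac{u_e(1+\tau_e)}{1+u_e^2}\sigma_e\Big).$$
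The last sum is a polynomial in $\tau$ with non-negative coefficients. Griffiths' second inequality gives $G_{ij}^2\ge\tilde G_{ij}$.

Applying this to the graph without the bond gives $\tilde G_{ij}\le(u^2+x^2)/(1+u^2x^2)$, whereas $G_{ij}=(u+x)/(1+ux)$. The difference is therefore at least
$$\frac{2ux(1-u^2)(1-x^2)}{(1+u^2x^2)(1+ux)^2}.\qquad\square$$

For example, on disjoint triangles with $u=1/2$ one has $B=17/9$, whereas the auxiliary susceptibility is $21/13$. On hypercubic lattices of dimension at least two, $u^3\le x\le\tanh K$, so the two differ at every finite temperature above the pure critical one.

The square lattice shows a qualitative effect. Take $n=1$, any $c>0$, and a symmetric, non-zero coupling law. Then $\lambda_{\rm F}=0$ and the critical equation is
$$c\,E\tanh^2(\beta J)\sum_{x\in\mathbb Z^2}\mu(\sigma_0\sigma_x)^2=1 .$$
The left side increases continuously from $0$ to $\infty$ as $\beta$ rises to the Onsager point $\beta_{c0}$, because critical correlations decay as $|x|^{-1/4}$ [12]. So there is a unique root $\beta_{\rm SG}<\beta_{c0}$. The model is paramagnetic for $\beta<\beta_{\rm SG}$ and ordered for $\beta_{\rm SG}<\beta<\beta_{c0}$. The auxiliary susceptibility stays bounded up to $\beta_{c0}$, and for small $c$ it predicts no transition in this range.

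Our second theorem concerns the *planted law* $P$. Draw $\sigma$ from $\mu$, and then draw $\omega$ with intensity $(1+\theta\sigma_i\sigma_j)\pi$. This is a labelled stochastic block model with correlated hidden labels. For independent labels and $n=1$, the threshold of the ordinary block model is due to [13,14]. Ising priors were studied by the cavity method in [15], where observations on a separate graph are left open.

**Theorem 3.** *Assume (H1).*

*If $\lambda_{\rm SG}<1$, no test based on $\omega$ distinguishes $P$ from $Q$ with vanishing error, and every estimator of $\sigma$ has vanishing overlap with it.*

*If $\lambda_{\rm SG}>1$, the likelihood ratio test has exponentially small errors.*

The second moment does not reach this threshold. Take a Curie–Weiss pure model with reduced coupling $b<1$, so that $B=1$, and take $A=0$. Two replicas of magnetization $m$ have overlap $m^2$. Their contribution to $N^{-1}\log E_Q\tilde Z^2$ is
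$$Sm^4/2-(1-b)m^2-m^4/6+O(m^6).$$
This is positive for some $m$ as soon as $S>1/3$ and $b$ is close enough to $1$.

## 4. Correlations of the pure model

From now on (H1) holds and $N$ is large. Positive constants $C,c$ do not depend on $N$. For a vector $h$, $[h]$ is the vector of absolute values of its entries. We write $\mu_g$ for the pure model in fields $g\in[-\infty,\infty]^N$. For $h\in\mathbb R^n$, $\mu_h$ has $g_i=h(l(i))$.

### 4.1 Known inequalities

Besides the Griffiths and FKG inequalities, we use the following results.

**(A)** [10, Theorem 1.1]. For arbitrary fields,
$$0\le\mu_g(\sigma_x|\sigma_i=1)-\mu_g(\sigma_x|\sigma_i=-1)\le2G_{xi}.$$
Consequently
$$0\le{\rm Cov}_g(\sigma_x,\sigma_i)\le(1-\mu_g(\sigma_i)^2)\,G_{xi}, \tag{2}$$
and changing $g_i$ by $b$ moves $\mu_g(\sigma_x)$ by at most $G_{xi}\min(|b|,2)$. The same bounds hold after deleting bonds. By conditioning on one spin at a time, the joint law of the spins in two disjoint sets is within total variation $\sum G_{ij}$ of the product of its marginals. The sum runs over $i$ in one set and $j$ in the other.

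**(B)** [16,17]. An even correlation of $\mu$ is at most its Wick sum, the sum over pairings of products of $G$. The deficit is at most $3/2$ times the sum, over quadruples of the arguments, of $|U_4|$ times the Wick sum of the remaining arguments. The fourth cumulant satisfies
$$|U_4(i,j,k,l)|\le2\sum_xG_{xi}G_{xj}G_{xk}G_{xl}.$$

**(C)** [18]. If $X$ is a linear combination of spins with non-negative coefficients, then $\mu(e^{zX})=\prod_j(1+z^2/a_j^2)$ with real $a_j$. Using $y-y^2/2\le\log(1+y)\le y$ and the bound on $U_4$, we get for $h\ge0$
$$\tfrac12h^T\chi_1h-C|h|^4\le N^{-1}\log\mu(e^{Nh\cdot m})\le\tfrac12h^T\chi_1h. \tag{3}$$

**(D)** [19, Theorem 1.1]. Under (H1), ${\rm Ent}_\mu f\le C\sum_i\mu\big[(\sqrt{f(\sigma)}-\sqrt{f(\sigma^{(i)})})^2\big]$, where $\sigma^{(i)}$ is $\sigma$ with spin $i$ flipped.

**(E)** [20]. For a Poisson process of intensity $\pi'$ and $F>0$,
$${\rm Ent}\,F\le E\int\frac{(F(\omega+e)-F(\omega))^2}{F(\omega)}\,\pi'(de).$$

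### 4.2 Transmission and screening

**Lemma 4.** *Let $(i_e,u_e)$ be a finite Poisson process of sites and strengths $u_e\in[0,1]$, independent of $\sigma\sim\mu$. We observe this process and the signs $y_e=\sigma_{i_e}\xi_e$, where the $\xi_e$ are conditionally independent signs of mean $u_e$. Let $M$ be the posterior mean of $\sigma_x$, and let $s_i=E\sum_{e:\,i_e=i}u_e^2$. Then*
$$\frac{\sum_iG_{xi}^2s_i}{1+K\max_is_i}\le EM^2\le\sum_iG_{xi}^2s_i .$$

*Proof.* Reveal the signs one at a time. The current posterior is always of the form $\mu_g$. An observation of strength $u$ at $i$ changes the posterior mean by a martingale increment of variance
$$\frac{u^2\,{\rm Cov}_g(\sigma_x,\sigma_i)^2}{1-u^2\mu_g(\sigma_i)^2}\le u^2G_{xi}^2,$$
by (2). The increment is zero if $\sigma_i$ is already known. Summing gives the upper bound.

For the lower bound, put $v=\sum_iG_{xi}^2s_i$ and $X=\sum_eu_eG_{xi_e}y_e$. Then $E[MX]=E[\sigma_xX]=v$ and
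$$EX^2=v+\sum_{i,j}s_iG_{xi}\,G_{ij}\,s_jG_{xj}\le v(1+K\max_is_i).$$
Apply Cauchy–Schwarz. $\square$

**Lemma 5.** *For every $\eta>0$ there are blocks $\Lambda_x\ni x$ and functions $r_x(\sigma)\ge0$ with the following properties. The size of a block, and the number of blocks containing a given site, are bounded independently of $N$. Also $\sum_{i\notin\Lambda_x}G_{xi}^2\le\eta$ and $\mu(r_x)\le\eta$. Finally, for all $g$ supported on $\Lambda_x$,*
$$\big|\mu_g(\sigma_x\,|\,\sigma_{\Lambda_x^c})-\mu_g^{\Lambda_x}(\sigma_x)\big|\le r_x(\sigma),$$
*where $\mu^{\Lambda}$ is the model on $\Lambda$ with free boundary.*

*Proof.* Fix $\delta\le1/2$ and an integer $R$. Join $i$ and $j$ when $G_{ij}\ge\delta$. This graph has degrees at most $K/\delta$. One of its spheres around $x$, of radius between $1$ and $R$, satisfies $\sum_{i\in\rm sphere}G_{xi}\le K/R$. Let $\Lambda_x$ be the corresponding ball. Then $\sum_{i\notin\Lambda_x}G_{xi}^2\le K\delta$.

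The exterior spins produce the fields $b_i=\beta\sum_{j\notin\Lambda_x}J_{0;ij}\sigma_j$. By (A) we may take
$$r_x=2K/R+\sum_{i\in\Lambda_x\setminus\rm sphere}G_{xi}|b_i| .$$
For $i$ in this sum and $j\notin\Lambda_x$ we have $\tanh\beta J_{0;ij}\le G_{ij}<\delta$. Hence $\mu(b_i^2)\le K\sum_{j\notin\Lambda_x}(\beta J_{0;ij})^2\le2\delta K^2$. Thus $\mu(r_x)\le2K/R+K^2\sqrt{2\delta}$. Choose $R$ large and $\delta$ small. $\square$

### 4.3 Replicas

For $p$ replicas and $\emptyset\ne I\subset\{1,\dots,p\}$, define vectors in $\mathbb R^n$ by
$$R_I(l)=\frac1N\sum_{i\in\mathcal L^{(l)}}\sigma_i^I,\qquad \sigma_i^I=\prod_{a\in I}\sigma^a_i,\qquad Y_I=\sqrt N\,R_I .$$
Passing to subsequences, we may assume that every $\chi_r$ converges.

**Lemma 6.** *Fix $p$.*

*(i) For all sufficiently small $h=(h_I)$,*
$$\frac1N\log\mu^{\otimes p}\big(e^{N\sum_Ih_I\cdot R_I}\big)\le\frac12\sum_I[h_I]^T\chi_{|I|}[h_I]+C|h|^3 .$$

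*(ii) Under $\mu^{\otimes p}$, the $Y_I$ converge jointly to independent centred Gaussian vectors with covariances $\lim\chi_{|I|}$.*

*Proof.* (i) At each site write
$$\exp\Big(\sum_Ih_I(l(i))\sigma_i^I\Big)=c_\emptyset\Big(1+\sum_Ic_I\sigma_i^I\Big).$$
Here $\log c_\emptyset=\frac12\sum_Ih_I(l(i))^2+O(|h|^3)$ and $c_I=h_I(l(i))+O(|h|^2)$.

Expand the product of the brackets, take absolute values, and apply (B) in each replica. We obtain a sum over edge-coloured multigraphs on distinct sites. A site with label $I$ has weight $|c_I|$ and exactly one edge of each colour $a\in I$. An edge has weight $G_{ij}$. This sum is at most the exponential of the sum over connected graphs.

In a connected graph on two sites the two labels coincide, and the edges contribute $G_{ij}^{|I|}$. Together with the factors $c_\emptyset$, these graphs give the stated quadratic form, up to $CN|h|^3$.

A connected graph on $v\ge3$ sites can be explored from a root by matching one half-edge at a time. The sum over the partner site costs at most $K$. The sum over the label of a new site costs at most $C|h|$. There are at most $pv/2$ edges, so these graphs have total weight at most $N(C|h|)^v$. Summing over $v\ge3$ proves (i).

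(ii) Expand a joint moment of order $q$ by (B), in each replica. It equals $N^{-q/2}$ times a finite sum of diagrams on $q$ summed sites, up to errors bounded by diagrams containing the tree bound on $U_4$.

Every connected component contains at least two of the $q$ sites. It sums to $O(N)$, as one sees by keeping a spanning tree and using $G_{ij}\le1$. In an error diagram some component contains at least four of the sites. So only diagrams made of $q/2$ pairs survive. The members of a pair have the same label $I$, and the pair has weight $G_{ij}^{|I|}$. These are the Gaussian moments. $\square$

Put
$$\mathcal A(\sigma)=\tfrac N2\,m^TAm,\qquad \mathcal H_p=\tfrac12\sum_{|I|\ge2}Y_I^TT_{|I|}Y_I .$$
Let $\mathcal N_\delta$ be the event that $|R_I(l)|<\delta$ for all $l$ and all $|I|\ge2$.

**Lemma 7.** *(i) Let $\lambda_{\rm SG}<1$. For each $p$ there are $\delta,\kappa>0$ such that, for $t\in[0,1]$ and all small $h\ge0$ in $\mathbb R^n$,*
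$$\mu_h^{\otimes p}\Big[\exp\Big(t\mathcal H_p+\kappa\sum_{|I|\ge2}|Y_I|^2\Big);\ \mathcal N_\delta\Big]\le Ce^{CN|h|^3}.$$

*(ii) If (H2) holds and $\lambda_{\rm F}<1$, then $\mu(e^{b\mathcal A})\le C$ for some $b>1$.*

*Proof.* (i) Let $v=\sum_{r\ge0}(BS)^r\mathbf 1$, and let $\Delta$ be diagonal with entries $(Sv)_l/v_l$. The inequality $2|y_ly_k|\le y_l^2v_k/v_l+y_k^2v_l/v_k$ gives, for $r\ge2$,
$$|y^TT_ry|\le[y]^TS[y]\le y^T\Delta y .$$
Also $B\Delta v=v-\mathbf 1$, so $B\Delta$ has spectral radius below $1$. Put $\Delta'=\Delta+2\kappa$ with $\kappa$ small. Since $0\le\chi_r\le\chi_2$ entrywise, there is $\lambda<1$ with $\|\Delta'^{1/2}\chi_r\Delta'^{1/2}\|\le\lambda$ for all $r\ge2$.

Let $z=(z_I)_{|I|\ge2}$ be standard Gaussian. On $\mathcal N_\delta$, completing the square gives
$$e^{\frac12\sum Y_I^T\Delta'Y_I}\le2E_z\big[e^{\sum z_I\cdot\Delta'^{1/2}Y_I};\ |z|\le C\delta\sqrt N\big].$$
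Apply Lemma 6(i) with $h_I=\Delta'^{1/2}z_I/\sqrt N$ for $|I|\ge2$, and $h_I=h$ for $|I|=1$. The terms $h^T\chi_1h$ cancel against the normalization of $\mu_h$, by (3). What remains is at most $2e^{CN|h|^3}E_ze^{(\lambda+C\delta)|z|^2/2}$. The last factor is finite for small $\delta$.

(ii) There is a diagonal $\Delta\ge0$ with $A\preceq\Delta$ and $\lambda_{\max}(\chi_0\Delta)<1$. If $A\ge0$ entrywise, use the construction above. If $\chi_0$ is diagonal, take $\Delta=\max(\lambda_{\rm F},0)\chi_0^{-1}$. Now linearize with a Gaussian, without truncation. Use $\mu(e^{Nh\cdot m})\le\mu(e^{N[h]\cdot m})$ and the upper bound in (3). $\square$

## 5. Communication through the short-cuts

For $t\in[0,1]$, let $Q_t$ and $P_t$ be the two laws with $\pi$ replaced by $t\pi$. Given $\sigma$, the density of $\omega$ under $P_t$ relative to $Q_t$ is $w_\sigma=W_\sigma e^{-t\mathcal A(\sigma)}$. The likelihood ratio and the posterior are therefore
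$$L=\mu(w),\qquad\langle f\rangle_*=\mu(fw)/L .$$
The Poisson exponential formula gives
$$E_{Q_t}\prod_{a=1}^pw_{\sigma^a}=e^{t\mathcal H_p}. \tag{4}$$
Estimates below are uniform in $t$ unless a range is specified. The use of the planted law to study the quenched one follows [8].

We often use the following *concentration property*. If $\Phi(\sigma,\omega)$ changes by at most $C$ when a spin is flipped or a short-cut is added, then for every $\gamma>0$
$$P_t(|\Phi-E\Phi|>\gamma N)\le e^{-c(\gamma)N}.$$
The same holds under $Q_t$ for functions of $\omega$. Given $\sigma$, this follows from (E) by Herbst's argument. A spin flip changes the intensity by $O(1)$ in total variation, so $E[\Phi|\sigma]$ has bounded differences. Then (D) and Herbst's argument apply to it.

We also reveal a few spins. Let $D$ be the set of sites hit by an independent Poisson process of rate $\varepsilon$ per site. These sites are *pinned*: the spins $\sigma_D$ are observed. Let $\mathcal K_\varepsilon(t)$ be the mean relative entropy of $P_t(\omega\in\cdot\,|\sigma_D)$ with respect to $Q_t$. Differentiating the Poisson law gives
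$$\mathcal K_\varepsilon'(t)=\int E_{P_t}\Psi\big(\theta\,E[\sigma_i\sigma_j|\omega,\sigma_D]\big)\,d\pi,\qquad\Psi(x)=(1+x)\log(1+x)-x. \tag{5}$$
On $[-1,1]$ we have $x^2/3\le\Psi(x)\le x^2$. The difference $\mathcal K_\varepsilon-\mathcal K_0$ is the mutual information of $\omega$ and $\sigma_D$ given $D$, so it is at most $\varepsilon N\log2$.

### 5.1 The tree of blocks

We adapt the tree comparison of [13], and the second moment analysis of broadcasting in [21], with single sites replaced by the blocks of Lemma 5.

Fix $\eta$ and a depth $d$. The *ideal tree* has a root site $x$ with a uniform spin. A node at depth less than $d$, with site $x$, is developed as follows.

- Sample spins $\tau$ on a fresh copy of $\Lambda_x$ from the marginal of $\mu$, conditionally on the spin at $x$.
- Pin the sites of this block at rate $\varepsilon$.
- Attach to each $i\in\Lambda_x$ a Poisson family of children $(j,\theta,\tau')$ of intensity $t(1+\theta\tau_i\tau')\nu_{l(i)l(j)}(d\theta)/2N$. Here $j$ is the site of the child and $\tau'$ is its spin.

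The *shape* of the tree consists of its sites, couplings and pinned positions. Given the shape, each block has the marginal law of $\mu$, and the law of all the spins is invariant under a global flip.

The planted network is explored in the same way. We reveal the new short-cuts touching the block of a node and take their other ends as its children.

**Lemma 8.** *For one or two independent uniform roots, the explored neighbourhoods, with their spins, are within total variation $o(1)$ of independent ideal trees.*

*Proof.* The size of the ideal tree is tight. Each new node takes any given site with probability $O(1/N)$. So with probability $1-o(1)$ the blocks and the depth-$d$ sites are disjoint, and the sums of $G_{ij}$ and of $\beta J_{0;ij}$ between different ones are $o(1)$. By (A), their joint law under $\mu$ is then within $o(1)$ of a product.

Fix such a shape, of bounded size, and its spins. In both models each short-cut contributes $t(1+\theta\sigma_i\sigma_j)\nu(d\theta)/N$ to the probability. In the ideal tree, a factor $2$ here comes from conditioning on the spin of the child.

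Given $\sigma$, the probability that no other short-cut touches the blocks differs in the two models by the factor
$$\exp\Big(-t\sum_{i\in\rm blocks}\sigma_i(Am)_{l(i)}+O(1/N)\Big).$$
This is bounded and tends to $1$ in probability, since $\mu(|m|^2)\le K/N$. $\square$

On the ideal tree we observe the shape and the pinned spins. The spins at depth $d$ are either all shown or all hidden. The posterior mean of the spin of a node, given the data in its subtree, obeys
$$M_x=\mu_g(\sigma_x),\qquad g_i=\sum_{\text{children attached to }i}\tanh^{-1}(\theta M_j), \tag{6}$$
with infinite fields at pinned sites.

Let $q_d(l)=N^{-1}\sum_{x\in\mathcal L^{(l)}}EM_x^2$ for a tree of depth $d$, and put $s_d=\varepsilon\mathbf 1+tSq_d$. The law of $M_j$ is symmetric. Given $\tau$, the intensity of the pairs $(\theta,M_j)$ attached to $i$ is tilted by $1+\theta M_j\tau_i$. A child is therefore an observation as in Lemma 4, of strength $|\theta M_j|$. It follows that, entrywise,
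$$\frac{B's_d}{1+K\|s_d\|_\infty}\le q_{d+1}\le\chi_2s_d . \tag{7}$$
Here $B'$ is $\chi_2$ with the inner sum restricted to $\Lambda_x$. Its entries are within $\eta$ of those of $\chi_2$, and its diagonal is bounded below.

### 5.2 Below the threshold

**Proposition 9.** *If $\lambda_{\rm SG}<1$, then*
$$\frac1N\sum_xE_{P_t}\big(E[\sigma_x|\omega,\sigma_D]\big)^2\le C\varepsilon+o(1),$$
*with $C$ independent of $\varepsilon$.*

*Proof.* Show the spins at depth $d$. By (7), $|q_d|\le C\varepsilon+C\lambda^d$ for some $\lambda<1$, uniformly in $\eta$.

In the planted network, reveal also every spin outside the explored blocks. This can only increase the quantity to be bounded. The posterior of the remaining spins involves the bonds inside the blocks, the exterior fields, the pins and the short-cuts of the tree. It also involves the bonds between blocks and the factor $e^{-t\mathcal A}$. These last two terms have oscillation $o(1)$ in probability.

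So the posterior mean of the root is $\tilde M_x+o(1)$, where $\tilde M$ obeys (6) with $\mu_g(\sigma_x|\sigma_{\Lambda_x^c})$ in place of $\mu_g(\sigma_x)$. Compare both recursions with $\mu_g^{\Lambda_x}(\sigma_x)$. Lemma 5 and (A) give, at each node,
$$|\tilde M_x-M_x|\le r_x(\sigma)+\mu_g(r_x)+C\sum_{\rm children}G_{xi}\,|\tilde M_j-M_j| ,$$
where $g$ is the field in (6). The difference vanishes at depth $d$. Iterate this inequality.

We estimate the terms containing $r_x(\sigma)$ in the planted network. Given $\sigma$, its intensity is at most $2\pi$, and $\sum_iG_{xi}\le K$. Summing over paths from the uniform root, these terms have total expectation at most $C^d\eta$, where $C$ does not depend on $\eta$.

We estimate the terms containing $\mu_g(r_x)$ on the ideal tree. There $\mu_g$ is a posterior of $\mu$, so the mean of $\mu_g(r_x)$ given the shape is $\mu(r_x)\le\eta$. These terms also total at most $C^d\eta$.

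Since $|\tilde M_x-M_x|\le2$, Lemma 8 yields the bound $C\varepsilon+C\lambda^d+C^d\eta+o(1)$. Let $N\to\infty$, then $\eta\to0$, then $d\to\infty$. $\square$

We now strengthen this to an exponential estimate. Define
$$\zeta_\delta(\omega)=\max_l\max_{v\in\{\pm1\}^N}\Big\langle\mathbf 1\Big\{\Big|\sum_{i\in\mathcal L^{(l)}}v_i\sigma_i\Big|\ge\delta N\Big\}\Big\rangle_* .$$

**Proposition 10.** *If $\lambda_{\rm SG}<1$, then for each $\delta>0$ both $E_{P_t}\zeta_\delta$ and $E_{Q_t}\zeta_\delta$ are at most $e^{-cN}$. In particular, for any fixed number of replicas,*
$$E_{Q_t}\langle\mathbf 1_{\mathcal N_\delta^c}\rangle_*\le e^{-cN}. \tag{8}$$

*Proof.* Fix $l$, and let $R(\sigma,U)$ be the $l$-th component of the overlap of two configurations. With $\sigma$ the planted configuration, put
$$\Phi(\sigma,\omega)=\log\big\langle e^{\gamma NR(\sigma,\cdot)}\big\rangle_* .$$
Draw $U$ from the posterior tilted by this exponential. The mean relative entropy of the tilted measure with respect to the posterior is at least the mutual information $I(\sigma;U|\omega)$. Put $q=N^{-1}\sum_xE(E[\sigma_x|\omega,U])^2$. Then
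$$E\Phi\le\gamma N\,ER(\sigma,U)-I(\sigma;U|\omega)\le\gamma N\sqrt q-I(\sigma;U|\omega).$$

A sign of mean $y$ has entropy between $\log2-y^2$ and $\log2-y^2/2$. The chain rule and Proposition 9 therefore give
$$\begin{aligned}I(\sigma;U|\omega)&\ge H(\sigma_D|\omega,D)-H(\sigma_D|\omega,U,D)\\&\ge(1-e^{-\varepsilon})\sum_x\big[H(\sigma_x|\omega,\sigma_{D\setminus x})-H(\sigma_x|\omega,U)\big]\\&\ge(1-e^{-\varepsilon})N\,\big(q/2-C\varepsilon-o(1)\big).\end{aligned}$$
Take $\varepsilon$ to be a small multiple of $\delta^2$. If $q>\delta^2/16$, the last line is at least $c(\delta)N$. So for $\gamma=c(\delta)$ we have $E\Phi\le\gamma\delta N/4$, whatever the value of $q$.

By concentration, $\Phi\le\gamma\delta N/2$ outside an event of probability $e^{-cN}$. When this holds, the posterior mass of $\{R(\sigma,\cdot)\ge\delta\}$ is at most $e^{-\gamma\delta N/2}$. Given $\omega$, the planted configuration is itself a posterior sample. Hence, for every $\delta>0$,
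$$E_{P_t}\langle\mathbf 1\{R_{12}(l)\ge\delta\}\rangle_*\le e^{-cN}.$$

Take $l$ and $v$ attaining $\zeta_\delta$. Condition two replicas on $\sum_{i\in\mathcal L^{(l)}}v_i\sigma_i\ge\delta N$, an event of mass $\zeta_\delta/2$. By Cauchy–Schwarz their mean overlap is at least $\delta^2$. Thus
$$\delta^2\zeta_\delta^2/8\le\sum_l\langle\mathbf 1\{R_{12}(l)\ge\delta^2/2\}\rangle_* ,$$
which proves the claim under $P_t$.

By (5) it follows that $E_{P_t}\log L=\mathcal K_0(t)=o(N)$. Also $E_{P_t}\log^-L\le1$ and $P_t(L<1/4)\le1/4$. So for every $\gamma'>0$ we have $P_t(1/4\le L\le e^{\gamma'N})\ge1/2$, and hence $Q_t(L\ge1/4)\ge e^{-\gamma'N}/2$.

Concentration under $Q_t$ now forces $E_{Q_t}\log L\ge-o(N)$, and then $Q_t(L<e^{-\gamma'N})\le e^{-c(\gamma')N}$. Finally,
$$E_{Q_t}\zeta_\delta\le Q_t(L<e^{-\gamma'N})+e^{\gamma'N}E_{P_t}\zeta_\delta ,$$
and we take $\gamma'$ small. To obtain (8), condition on all the replicas in $I$ but one. $\square$

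### 5.3 Above the threshold

**Proposition 11.** *If $\lambda_{\rm SG}>1$, there are $c,c'>0$ such that, at $t=1$, the event $\mathcal E=\{L\le e^{cN}\}$ satisfies $Q(\mathcal E^c)\le e^{-cN}$ and $P(\mathcal E)\le e^{-c'N}$.*

*Proof.* Choose $t_0<1$ and small $\eta,b>0$ such that $tSB'$ has spectral radius at least $(1+Kb)^2$ for all $t\in[t_0,1]$. Let $0<\varepsilon<b/2$, and hide the spins at depth $d$.

As long as $\|s_0\|_\infty,\dots,\|s_{d-1}\|_\infty\le b$, the lower bound in (7) gives
$$s_d\ge\varepsilon(1+Kb)^{-d}(tSB')^d\mathbf 1 .$$
The right side has sup norm at least $\varepsilon(1+Kb)^d$. So $\|s_d\|_\infty>b$ for some $d\le d_0(\varepsilon)$. For this $d$ we have $\|Sq_d\|_\infty\ge b/2$, and (7) gives $q_{d+1}\ge c\,Sq_d$. Hence $q_{d+1}^TSq_d\ge c_1>0$, with $c_1$ independent of $\varepsilon$.

Estimate $\sigma_i\sigma_j$ by $M_iM_j$, computed from $(\omega,\sigma_D)$ at depths $d+1$ and $d$. We have
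$$E\big(E[\sigma_i\sigma_j|\omega,\sigma_D]\big)^2\ge2E[\sigma_i\sigma_jM_iM_j]-E[M_i^2M_j^2].$$
On independent ideal trees the right side equals $EM_i^2\,EM_j^2$. By Lemma 8 and (5), $\mathcal K'_\varepsilon(t)\ge N(c_1/6-o(1))$ on $[t_0,1]$. Therefore
$$N^{-1}E_P\log L\ge(1-t_0)c_1/6-\varepsilon\log2-o(1),$$
which is positive for small $\varepsilon$. Concentration under $P$ and Markov's inequality under $Q$ finish the proof. $\square$

## 6. The paramagnetic region

In this section $\lambda_{\rm SG}<1$. Put $L_h=\mu_h(w)$, and let $\langle\cdot\rangle_h$ be the corresponding average, so that $\langle\cdot\rangle_0=\langle\cdot\rangle_*$. The next lemma is the quadratic replica coupling of [7], restricted to small overlaps by means of (8).

**Lemma 12.** *For all small $h\ge0$ and all $t\in[0,1]$, $E_{Q_t}\log^-L_h\le C(1+N|h|^3)$.*

*Proof.* Put $\Xi(t)=-E_{Q_t}\log L_h$. Since $E_{Q_t}L_h=1$, we have $\Xi\ge0$ and $E\log^-L_h\le\Xi+1$. Moreover $\Xi(0)=0$ and
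$$\Xi'(t)=\int E\big[\theta\langle\sigma_i\sigma_j\rangle_h-\log(1+\theta\langle\sigma_i\sigma_j\rangle_h)\big]\,d\pi\le C\,E\langle|Y_{12}|^2\rangle_h .$$

Take $\delta,\kappa$ from Lemma 7 with $p=2$. The field changes two-replica probabilities by a factor at most $e^{4N|h|}$. So (8) also holds for $\langle\cdot\rangle_h$ when $h$ is small. Let
$$V=L_h^2\,\big\langle e^{\kappa|Y_{12}|^2}\mathbf 1_{\mathcal N_\delta}\big\rangle_h .$$
By (4) and Lemma 7, $EV\le Ce^{CN|h|^3}$. When $\langle\mathbf 1_{\mathcal N_\delta}\rangle_h\ge1/2$, Jensen's inequality gives
$$\kappa\langle|Y_{12}|^2\mathbf 1_{\mathcal N_\delta}\rangle_h\le\log(2V/L_h^2)\le\log(1+2V)+2\log^-L_h .$$
The remaining contributions to $E\langle|Y_{12}|^2\rangle_h$ are $O(Ne^{-cN})$. Hence $\Xi'\le C(1+N|h|^3+\Xi)$, and Gronwall's lemma applies. $\square$

In particular, $1/L$ is bounded in $Q$-probability.

*Proof of Theorem 3.* Below the threshold, use $Q(\mathcal E)\le Q(L<\epsilon)+P(\mathcal E)/\epsilon$, valid for every event $\mathcal E$. It shows that $P(\mathcal E)\to0$ implies $Q(\mathcal E)\to0$. The claim about estimators follows from $E_P\zeta_\delta\to0$. Above the threshold the statement is Proposition 11. $\square$

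*Proof of Theorem 1(a).*

*Step 1: the upper tail of $L$.* For every $p$ there is $\delta$ with $E_{Q_t}[L^p\langle\mathbf 1_{\mathcal N_\delta}\rangle_*]\le C_p$, by (4) and Lemma 7. Together with (8) this gives
$$Q_t(L>x)\le C_px^{-p}+e^{-c_pN}. \tag{9}$$

*Step 2: truncation.* For four replicas, let $\mathcal C$ be the event that $|Y_I|\le b$ for all $I$, with $b$ fixed. We claim that
$$E_Q\big[L^4\langle\mathbf 1_{\mathcal C}\rangle_*\,;\,L>N\big]\to0 . \tag{10}$$

Define a sub-probability measure $\hat P_t$ as follows. Draw four replicas from $\mu^{\otimes4}$ restricted to $\mathcal C$. Then draw $\omega$ with intensity $t\prod_a(1+\theta\sigma_i^a\sigma_j^a)\pi$. The density of $\omega$ relative to $Q_t$ is $L^4\langle e^{-t\mathcal H_4}\mathbf 1_{\mathcal C}\rangle_*$. This is within constant factors of $L^4\langle\mathbf 1_{\mathcal C}\rangle_*$.

Let $\psi$ be smooth and non-decreasing, equal to $0$ below $-1$ and to $1$ above $0$. Put $f(t)=\hat E_t\,\psi(\log(L/N))$, so that $f(0)=0$. Short-cuts arrive at rate $O(N)$, and each changes $\log L$ by $O(1)$. At fixed $\omega$, $|\partial_t\log L|\le CN$. Therefore
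$$|f'(t)|\le CN\,\hat P_t\big(|\log(L/N)|\le C\big)\le CN^5\,Q_t(L\ge e^{-C}N).$$
This tends to $0$ by (9) with $p=6$. Hence $f(1)\to0$, which proves (10).

*Step 3: the limit law.* Let $t=1$, and let $\Phi$ be a bounded continuous function of the $Y_I$ of four replicas. Then
$$E_Q\big[L^4\langle\Phi\rangle_*\,;\,L\le N\big]\to E_{\rm Gauss}\big[\Phi\,e^{\mathcal H_4}\big], \tag{11}$$
where the Gaussian law is that of Lemma 6(ii). To see this, split the average into three parts.

- On $\mathcal C$, use (10), (4) and Lemma 6(ii).
- On $\mathcal N_\delta\setminus\mathcal C$, Lemma 7 bounds $e^{\mathcal H_4}\mathbf 1_{\mathcal N_\delta}$ in $L^{1+\epsilon}(\mu^{\otimes4})$ for some $\epsilon>0$. So this part is uniformly small for large $b$.
- On $\mathcal N_\delta^c$, the contribution is $O(N^4e^{-cN})$ by (8).

Tilting the Gaussian law by $e^{\mathcal H_4}$ keeps the $Y_I$ independent. Each $Y_a$ keeps covariance $\chi_0$, and each $Y_{aa'}$ acquires covariance $(1-BS)^{-1}B$.

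Let $\phi(Y_1,Y_2,Y_{12})$ be bounded, continuous and centred for the tilted law. Take $\Phi=\phi(Y_1,Y_2,Y_{12})\,\phi(Y_3,Y_4,Y_{34})$ in (11). We get $E_Q[L^4\langle\phi\rangle_*^2;\,L\le N]\to0$. Since $L$ and $1/L$ are bounded in probability, $\langle\phi\rangle_*\to0$ in probability. So the law of $(Y_1,Y_2,Y_{12})$ under $\langle\cdot\rangle_*$ converges weakly, in probability, to the tilted Gaussian law.

*Step 4: the Gibbs measure.* The average $\langle\cdot\rangle$ is $\langle\cdot\rangle_*$ reweighted by $e^{\mathcal A}=e^{Y_a^TAY_a/2}$ in each replica.

For one replica, $E_Q[L\langle f\rangle_*]=\mu(f)$. By Lemma 7(ii) and (3), the quantities $\langle e^{b'\mathcal A}\rangle_*$, for some $b'>1$, and $\langle|Y_1|^r\rangle_*$, for every $r$, are bounded in probability. So is $\langle|Y_{12}|^r\rangle_*$, by Lemma 7(i) and (8).

Hölder's inequality now lets us pass to the limit in the reweighted second moments. The covariance of $Y_1$ becomes $(1-\chi_0A)^{-1}\chi_0$, and that of $Y_{12}$ is unchanged. Since $\chi^{\rm F}=\langle Y_1Y_1^T\rangle$ and $\chi^{\rm SG}=\langle Y_{12}Y_{12}^T\rangle$, this proves (1).

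Finally, $\tilde Z=L\langle e^{\mathcal A}\rangle_*$ and $\langle e^{\mathcal A}\rangle_*\to\det(1-\chi_0A)^{-1/2}$. So $\log\tilde Z$ is bounded in probability. $\square$

## 7. The ordered regions

Here $t=1$.

### 7.1 Proof of Theorem 1(b)

By Proposition 11, the laws of $\omega$ satisfy ${\rm KL}(Q\|P)\ge cN$. Suppose that
$$\varrho=N^{-2}\sum_{i,j}E_Q\langle\sigma_i\sigma_j\rangle^2\to0$$
along a subsequence. We show that then ${\rm KL}(Q\|P)=o(N)$, a contradiction.

Draw $\omega$ from $Q$ and then $\sigma$ from the Gibbs measure. This joint law has density $F=e^{\mathcal A(\sigma)}/\tilde Z(\omega)$ with respect to the joint law $P$. Hence
$${\rm KL}(Q\|P)\le{\rm Ent}_PF=\mu\big({\rm Ent}_{P(\cdot|\sigma)}F\big)+{\rm Ent}_\mu f,\qquad f(\sigma)=E_Q[W_\sigma/\tilde Z].$$
Adding a short-cut divides $F$ by $1+\theta\langle\sigma_i\sigma_j\rangle$. By (E), the first term on the right is at most $CN\varrho$.

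For the second term, fix $i$ and let $\omega'$ be $\omega$ without the short-cuts touching $i$. The law of $\omega'$ is $Q$ conditioned on an event of probability at least $c$. So $E\langle|R_{12}|^2\rangle_{\omega'}\le C\varrho$. By Cauchy–Schwarz, $\langle m(l)^2\rangle^2\le\langle R_{12}(l)^2\rangle$. So $E\langle|m|\rangle_{\omega'}\to0$ as well, uniformly in $i$.

Given $\omega'$, the first two moments of $\tilde Z(\omega)/\tilde Z(\omega')$ are, up to $O(1/N)$ and with $l=l(i)$,
$$\big\langle e^{\sigma_i(Am)_l}\big\rangle_{\omega'},\qquad\big\langle e^{\sigma^1_i(Am^1)_l+\sigma^2_i(Am^2)_l+\sigma^1_i\sigma^2_i(SR_{12})_l}\big\rangle_{\omega'} .$$
Both tend to $1$ in mean, so the ratio tends to $1$ in $L^2$.

The function $f_i(\sigma)=E[W_\sigma(\omega')/\tilde Z(\omega')]$ does not depend on $\sigma_i$. In the definition of $f$, replace $\tilde Z(\omega)$ by $\tilde Z(\omega')$, and then average over the short-cuts at $i$. This gives
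$$\mu|f-f_i|\le E\Big|\frac{\tilde Z(\omega)}{\tilde Z(\omega')}-1\Big|+C\,E\langle|m|\rangle_{\omega'}+O(1/N)=o(1).$$
A spin flip changes $\mu$ by a factor at most $e^{2K}$. So $\mu|f(\sigma)-f(\sigma^{(i)})|=o(1)$, uniformly in $i$. By (D) and $(\sqrt x-\sqrt y)^2\le|x-y|$, we obtain ${\rm Ent}_\mu f=o(N)$. This is the contradiction.

Now assume also (H2) and $\lambda_{\rm F}<1$. With $\mathcal E$ from Proposition 11, Hölder's inequality and Lemma 7(ii) give
$$E_Q[\tilde Z;\mathcal E]=E_P[e^{\mathcal A};\mathcal E]\le e^{-cN}.$$
Since $Q(\mathcal E)\to1$, we have $\tilde Z\le e^{-cN/2}$ with probability tending to $1$. Concentration of $\log\tilde Z$ gives the statement in expectation. $\square$

### 7.2 Proof of Theorem 1(c)

Let $A\chi_0u=\lambda_{\rm F}u$ with $u\ne0$. We may assume $u\ge0$. If $A\ge0$, this is the Perron–Frobenius theorem. Under the other alternative of (H2), flip the spins of suitable communities and change the signs of the short-cuts accordingly.

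Since $\lambda_{\rm F}>1$, we have
$$\Gamma:=u^T(\chi_0A\chi_0-\chi_0)u>0 .$$
Perturb $u$ so that all its entries are positive and $\Gamma$ stays positive. Put $h=su$ with $s>0$ small. Below, $o(1)$ refers to $N\to\infty$ at fixed $s$.

The middle expression in (3) is convex in $h$. Taking difference quotients with step $s^2$ gives
$$\bar m:=\mu_h(m)=\chi_0h+O(s^2)+o(1).$$
By (2), the covariance of $\sqrt Nm$ is bounded by $K$ in every field. So $\sqrt N(m-\bar m)$ is sub-Gaussian under $\mu_h$, and $\mu_h(e^{cN|m-\bar m|^2})\le C$. Jensen's inequality and Lemma 12 give
$$cN\,E\langle|m-\bar m|^2\rangle_h\le E\log\mu_h\big(w\,e^{cN|m-\bar m|^2}\big)-E\log L_h\le C(1+Ns^3).$$

Next use the identity
$$\tilde Z=\mu(e^{Nh\cdot m})\;L_h\;\big\langle e^{N(m^TAm/2-h\cdot m)}\big\rangle_h .$$
Bound the three factors by (3), Lemma 12 and Jensen's inequality, respectively. We obtain
$$\frac1NE\log\tilde Z\ge\tfrac12h^T\chi_0h+\tfrac12h^T\chi_0A\chi_0h-h^T\chi_0h-Cs^{5/2}-o(1)=\tfrac12\Gamma s^2-Cs^{5/2}-o(1).$$
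This is positive for small $s$.

By concentration, $\tilde Z\ge e^{cN}$ with probability tending to $1$. On the other hand,
$$E_Q\,\mu(W;|m|\le\eta)=\mu(e^{\mathcal A};|m|\le\eta)\le e^{C\eta^2N}.$$
For small $\eta$, Markov's inequality shows that the Gibbs mass of $\{|m|\le\eta\}$ tends to $0$ in probability. $\square$

## 8. Conclusions

Under (H1) and (H2), the pure network enters the boundary of the P region, and the susceptibilities inside it, through only two $n\times n$ matrices. One is the sum of its correlations, and the other is the sum of their squares. This establishes the determinantal structure proposed in [2] on graphs with arbitrary loops. It also shows that, in the SG sector, one must square the correlations of the pure model rather than the hyperbolic tangents of its couplings.

We have not treated the borderline cases $\lambda_{\rm SG}=1$ and $\lambda_{\rm F}=1>\lambda_{\rm SG}$. Nor have we described the Gibbs measure in the ordered regions. In particular, Theorem 1(b) does not assert that the magnetization vanishes there. Pure models with negative couplings are outside the method, because (A) is no longer available.

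## References

[1] D. J. Watts and S. H. Strogatz, Nature **393**, 440 (1998).

[2] M. Ostilli and J. F. F. Mendes, *Small-world of communities: communication and correlation of the meta-network*, arXiv:0812.0608; see also Phys. Rev. E **80**, 011142 (2009).

[3] M. Ostilli and J. F. F. Mendes, Phys. Rev. E **78**, 031102 (2008).

[4] M. B. Hastings, Phys. Rev. Lett. **91**, 098701 (2003); **96**, 148701 (2006).

[5] T. Nikoletopoulos *et al.*, J. Phys. A **37**, 6455 (2004).

[6] S. Yoon, A. V. Goltsev, S. N. Dorogovtsev and J. F. F. Mendes, arXiv:1106.4925.

[7] F. Guerra and F. L. Toninelli, J. Stat. Phys. **115**, 531 (2004).

[8] A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang and T. Kapetanopoulos, *Charting the replica symmetric phase*, Commun. Math. Phys. **359**, 603 (2018).

[9] F. Comets, F. Guerra and F. L. Toninelli, arXiv:math/0501164.

[10] J. Ding, J. Song and R. Sun, *A new correlation inequality for Ising models with external fields*, Probab. Theory Relat. Fields (2023), arXiv:2107.09243.

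[11] M. Aizenman, D. J. Barsky and R. Fernández, J. Stat. Phys. **47**, 343 (1987).

[12] B. M. McCoy and T. T. Wu, *The Two-Dimensional Ising Model* (Harvard University Press, 1973).

[13] E. Mossel, J. Neeman and A. Sly, Probab. Theory Relat. Fields **162**, 431 (2015).

[14] L. Massoulié, Proc. STOC 2014, 694; E. Mossel, J. Neeman and A. Sly, Combinatorica **38**, 665 (2018).

[15] A. V. Dell'Abate and L. Budzynski, arXiv:2608.02373.

[16] C. M. Newman, Z. Wahrsch. Verw. Gebiete **33**, 75 (1975).

[17] M. Aizenman, Commun. Math. Phys. **86**, 1 (1982), Propositions 5.3 and 12.1.

[18] C. M. Newman, Commun. Math. Phys. **41**, 1 (1975).

[19] R. Bauerschmidt and B. Dagallier, *Log-Sobolev inequality for near critical Ising models*, Commun. Pure Appl. Math. (2024), arXiv:2202.02301.

[20] L. Wu, Probab. Theory Relat. Fields **118**, 427 (2000).

[21] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Ann. Appl. Probab. **10**, 410 (2000).
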